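\documentclass[11pt]{article}
\usepackage{fullpage,hyperref,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trans}{^{\top}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\mC}{\mathbf C}
\newcommand{\D}{\mathbf D}\newcommand{\E}{\mathbf E}\newcommand{\F}{\mathbf F}
\newcommand{\mG}{\mathbf G}\newcommand{\mH}{\mathbf H}\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}\newcommand{\mP}{\mathbf P}\newcommand{\mQ}{\mathbf Q}
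\newcommand{\mU}{\mathbf U}\newcommand{\V}{\mathbf V}\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}\newcommand{\e}{\mathbf e}
\newcommand{\mS}{\mathbf\Sigma}\newcommand{\mPi}{\mathbf\Pi}
\newcommand{\tU}{\tilde{\mU}}\newcommand{\tV}{\tilde{\V}}\newcommand{\tX}{\tilde{\X}}
\newcommand{\hX}{\hat{\X}}\newcommand{\bX}{\bar{\X}}\newcommand{\hF}{\hat{\F}}
\newcommand{\cA}{\mathcal A}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\widetilde O}
\newcommand{\Refine}{\textsc{Refine}}

\title{Online Matrix Completion under Unbounded Adversarial Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of fast online matrix completion algorithms assume that every observed entry is uniformly random. A recommendation engine, their main application, breaks this assumption as soon as it acts on its own estimate. We study streams in which an adaptive adversary, who sees the matrix and the state of the algorithm, mixes any number of entries of its choice with the random ones. The algorithm is told neither which entries are random nor how many random entries have arrived.

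We show that such injections cost only logarithmic factors in sample complexity. For a $\mu$-incoherent matrix of rank $k$ and larger dimension $d$, we give a one-pass algorithm whose estimate has relative error $\epsilon$ once $O(\mu dk\log^5 d\,\log(1/\epsilon))$ random entries have arrived, and at all later times. However long the stream is, it uses $\mu dk\cdot\mathrm{polylog}(d/\epsilon)$ memory and $(\mu k)^3\,\mathrm{polylog}(d/\epsilon)$ time per observation. It needs no warm start, has no dependence on the condition number, and tolerates bounded adversarial noise. Earlier high-accuracy algorithms for semi-random inputs are offline and keep every observation. Our proof shows how to obtain geometric convergence from restarts when the algorithm cannot tell that a stage has finished.
\end{abstract}

\section{Introduction}

Matrix completion asks for a $d_1\times d_2$ matrix $\M$ of rank $k$, given a few of its entries. Under the incoherence condition of Cand\`es and Recht~\cite{CR}, about $\mu dk\log d$ uniformly random entries are necessary and sufficient~\cite{CT,Hariri}, where $d=\max(d_1,d_2)$. In a recommendation engine the entries are ratings. They arrive one at a time, and an estimate of $\M$ is needed throughout. Jin, Kakade and Netrapalli~\cite{JKN} gave the first efficient algorithm with a guarantee for this online problem. They showed that stochastic gradient descent (SGD) from a spectral warm start converges geometrically, while keeping $O(dk)$ numbers and spending $O(k^3)$ time per observation.

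Their analysis needs every observation to be uniform and independent of the past. The application does not provide this. Users rate what they are shown, and what they are shown depends on the current estimate. At best, some unidentified part of the traffic is spread evenly over the matrix. The rest still consists of true entries of $\M$, so it ought to do no harm. However, Cheng and Ge~\cite{CG} showed that additional true entries can ruin the spectral warm start and create bad local minima. The known remedies are offline: they keep all observations, and then reweight them or solve a convex program.

This paper asks whether efficient online completion survives when an adversary may inject arbitrarily many entries at arbitrary times. Two obstacles appear that are absent offline.

The first is \emph{memory}. The random entries may be a vanishing fraction of the stream. A buffer or a reservoir sample may contain none of them, and a quota for each row can be filled by injected entries. The algorithm must discard almost everything without losing what the random entries reveal.

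The second is that \emph{there is no clock}. A standard way to reach high accuracy is to work in stages, each of which halves the error and hands its result to the next. Here a long stretch without large prediction errors may mean that the estimate is good. It may also mean that the adversary is showing only entries that are already predicted well. The algorithm therefore does not know when to end a stage, and the adversary may later expose a stage that seemed to be finished.

\subsection{Our Contributions}
\begin{itemize}
\item We give a one-pass algorithm whose error decays geometrically in the number of \emph{random} observations, whatever else the stream contains. Each halving of the error takes $O(\mu dk\log^5d)$ random observations. With high probability the bound holds at all times of an infinite stream. The sample complexity is optimal up to logarithmic factors even when nothing is injected.
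\item Memory is nearly linear in $\mu dk$, and the time per observation depends on $d$ only through logarithms. Neither depends on the number of injections. No warm start is needed, the condition number plays no role, and adversarial noise of size $\xi$ per entry leads to root mean square error $O(\xi\log d)$. To our knowledge this is the first bounded-memory algorithm that completes a matrix to high accuracy from a semi-random stream. Table~\ref{tab:comp} gives a comparison.
\item We address the first obstacle by keeping only a matching of badly predicted entries. Its weight never decreases under injections and drifts upward under random entries. We address the second with a routine that changes its answer only polylogarithmically often and can also test a proposed answer. Copies of this routine can be chained without any stage knowing that the previous one has converged.
\end{itemize}

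\subsection{Related Work}

\textbf{Uniform sampling}: Zhang, Chiu and Zhang~\cite{ZCZ} removed the condition number $\kappa$ from the local rate of~\cite{JKN} by preconditioning, for positive semidefinite matrices. Offline, Cai, Lu and You~\cite{CLY} and Hariri~\cite{Hariri} recently gave fast non-convex algorithms with nearly optimal and optimal sample complexity, respectively. These results assume that all observations are uniform.

\textbf{Semi-random matrix completion}: Exact recovery by nuclear norm minimization~\cite{CR,Chen} is preserved when true entries are added. Cheng and Ge~\cite{CG} gave a nearly linear time algorithm with sample complexity polynomial in $\kappa$ and $1/\epsilon$. The closest work to ours is by Kelner, Li, Liu, Sidford and Tian~\cite{KLLST}. They reach high accuracy in nearly linear time when each entry is revealed independently with an unknown probability of at least $\mathrm{poly}(\mu,k,\log d)/d$. Like them, we let the current residual decide which observations to use. Their algorithm solves flow problems on the stored observations, so neither obstacle above arises.

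\textbf{Adversarial streams}: Hazan, Kale and Shalev-Shwartz~\cite{HKS} bound the regret of predicting entries in arbitrary order. This controls the average loss at a polynomial rate, using $d^2$ memory and $\tO(d^3)$ time per step. We borrow their idea of lifting a matrix to a positive semidefinite one of bounded trace and diagonal, and of using updates whose square is diagonal. Adversarial injections have been studied for matching and submodular maximization~\cite{GKRS} and for classification~\cite{GHMS}.

\textbf{Optimization tools}: Our updates are matrix exponentiated gradient steps~\cite{TRW,AK} for the Fermi--Dirac entropy (see~\cite{DT}), sketched as in~\cite{AK}. Maintaining a matching by replacement comes from streaming graph algorithms~\cite{FKMSZ}. Trimming the rows of a factor is a standard way to enforce incoherence; see for example~\cite{TMC}. Our averaging step has the form of the Lookahead update~\cite{Look}, although its trigger and purpose differ. Running one copy of a method per accuracy level appears in~\cite{RG}, where copies compare objective values, which we cannot evaluate. The way our levels are composed is in the spirit of self-stabilization~\cite{DIM}.

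\begin{table}[t]
\centering\small
\begin{tabular}{lllcc}
\toprule
\textbf{Algorithm}&\textbf{Random entries}&\textbf{Memory}&\textbf{Extra entries?}&\textbf{Online?}\\
\midrule
Nuclear norm~\cite{Chen}&$\tO(\mu dk)$&all observations&Yes&No\\
Reweighting~\cite{CG}&$\tO(d)\cdot\mathrm{poly}(\mu,k,\kappa,\frac1\epsilon)$&all observations&Yes&No\\
Flows~\cite{KLLST}&$d\cdot\mathrm{poly}(\mu,k,\log\frac d\epsilon)$&all observations&Yes&No\\
SGD~\cite{JKN}&$\tO(\mu dk\kappa^4(k+\log\frac1\epsilon))$&$O(dk)$ after warm start&No&Yes\\
\textbf{This paper}&$\tO(\mu dk\log\frac1\epsilon)$&$\tO(\mu dk\log^2\frac1\epsilon)$&Yes&Yes\\
\bottomrule
\end{tabular}
\caption{Resources for relative Frobenius error $\epsilon$. $\tO(\cdot)$ hides powers of $\log d$.}
\label{tab:comp}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:results} gives the algorithms and theorems, Section~\ref{sec:sketch} states the key lemmas and explains how they fit together, and Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendices.

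\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Bold capitals are matrices. We write $\norm{\A}$, $\fnorm{\A}$ and $\norm{\A}_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry, $\A^{(i)}$ for row $i$, and $\ip{\A}{\B}=\tr(\A\trans\B)$. Symmetric matrices of order $d_1+d_2$ are indexed by \emph{vertices}, which are the rows and columns of $\M$. For such a matrix $\F$, the $d_1\times d_2$ off-diagonal block is $[\F]$, and $\F_e=\F_{ij}$ for a position $e=(i,j)$. A \emph{matching} is a set of positions in distinct rows and distinct columns.

Memory is counted in real numbers. Scalar operations and Gaussian draws have unit cost, and the SVD of a $d\times q$ matrix costs $O(dq^2)$.

\subsection{Problem statement and assumptions}
Let $\M\in\R^{d_1\times d_2}$ and $d=\max(d_1,d_2)\ge2$. Let $\mP$ and $\mQ$ be the orthogonal projections onto the column and row spaces of $\M$.

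\begin{assumption}[$\mu$-incoherence]\label{as:inc}
$\M$ has rank at most $k$, and $\mP_{ii}\le\mu k/d_1$ and $\mQ_{jj}\le\mu k/d_2$ for all $i,j$. Here $1\le\mu\le d/k$.
\end{assumption}

\begin{definition}[Stream with injections]\label{def:model}
Before each step, an adversary that sees $\M$ and the entire past, including the state and past coins of the algorithm, declares the step \emph{uniform} or \emph{injected}. In a uniform step, $(i,j)$ is uniform on $[d_1]\times[d_2]$ and independent of the past. In an injected step, the adversary chooses $(i,j)$. In both cases it then chooses $y$ with $|y-\M_{ij}|\le\xi$, and the algorithm receives only $(i,j,y)$. We write $n(t)$ for the number of uniform steps among the first $t$.
\end{definition}

The algorithm knows $k$, $\mu$, a target accuracy $\epsilon$ and a bound $\Delta_0\ge\fnorm\M$. It knows nothing about $n(t)$ or $\xi$.

We describe the algorithms for $d_1,d_2\ge d/2$. Appendix~\ref{app:general} reduces other shapes to this one by duplicating rows or columns. Put
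\[
\nu=2\mu k/d\in[2/d,\,2],\qquad \lambda=C_0\log d,
\]
where $C_0$ is a large absolute constant. Thus $\mP_{ii},\mQ_{jj}\le\nu$. The stream is cut into \emph{blocks} of $d$ consecutive observations. Time $0$ counts as a block end.

\section{Main Results}\label{sec:results}
We first describe a routine that works at one level of accuracy, and then combine copies of it.

\subsection{A Single Accuracy Level}\label{sec:single}
The routine $\Refine(\X,\Delta,\rho)$ takes a matrix $\X$ of rank at most $k$, a guess $\Delta$ for $\fnorm{\X-\M}$, and a factor $\rho\in(0,1]$. It reads the stream and occasionally \emph{publishes} an estimate. It halts if it finds that the guess was too small. We describe it for $\Delta=1$. In general $\X$ and the observed values are divided by $\Delta$, and published matrices are multiplied by $\Delta$. Its parameters are
\[
\eta=\frac1{15000\lambda\nu},\qquad
\theta=\frac{\rho^2}{100d},\qquad
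\gamma=\frac{\rho}{2000\lambda\sqrt{\mu k}},\qquad
m=1+\frac{25\lambda^2}{\rho^2}.
\]

\paragraph{Initialization.}
Let $s_-$ be the largest power of two that is at most $1/\sqrt k$, and $s_+$ the smallest that is at least $4/\sqrt\nu$. The set of \emph{amplitudes} is
\[
\cA=\{10s:\ s\text{ a power of two},\ s_-\le s\le s_+\},\qquad |\cA|=O(\log d).
\]
Remove from $\X$ the singular values that are at most $s_-/2$, and let $\mU\mS\V\trans$ be the compact SVD of what remains. The \emph{band} $s(l)$ of index $l$ is the power of two with $s(l)/2<\sigma_l\le s(l)$. Trim $\mU$ by setting
\begin{equation}\label{eq:trim}
\tU_{il}=\mU_{il}\ \text{ if }\sum_{l':\,s(l')\ge s(l)}\mU_{il'}^2\le4\nu,\qquad \tU_{il}=0\ \text{ otherwise}.
\end{equation}
Define $\tV$ in the same way, and let $\tX=\tU\mS\tV\trans$. The rows of $\tU$ and $\tV$ have norm at most $2\sqrt\nu$. All predictions have the form
\[
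\cX\big(\A,\B,(\F_a)\big)=\tX+\A\tV\trans+\tU\B\trans+\sum_{a\in\cA}a\,[\F_a].
\]

\paragraph{State and sketches.}
The state is $S=(\A,\B,(\Y_a)_{a\in\cA})$, where each $\Y_a$ is a sparse symmetric matrix of order $d_1+d_2$. Initially $\A=0$, $\B=0$ and $\Y_a=-(2\log d)\I$. With $\psi(y)=1/(1+e^{-y})$, let
\[
\F_a=\psi(\Y_a),\qquad \F_a^+=\F_a+d^{-2}\I.
\]
These matrices are dense and are never formed. To \emph{sketch} means to compute, for each $a$ and with fresh randomness, a factored matrix $\hF_a=\mH_a\mH_a\trans$ by Lemma~\ref{lem:sketch}. A sketch is \emph{accurate} if
\begin{equation}\label{eq:acc}
|(\hF_a-\F_a^+)_{uv}|\le\gamma\sqrt{(\F_a^+)_{uu}(\F_a^+)_{vv}}\quad\text{for all vertices }u,v.
\end{equation}
Vertex $v$ is \emph{heavy} for $a$ if $(\hF_a)_{vv}>8\nu$, and \emph{light} otherwise. Let $\mPi_a$ be the coordinate projection onto the light vertices. Define
\[
\bX=\cX\big(\A,\B,(\hF_a)\big),\qquad
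\hX=\cX\big(\A,\B,(\mPi_a\hF_a\mPi_a)\big),\qquad
h=\sum_a a^2\sum_{v\text{ heavy for }a}(\hF_a)_{vv}.
\]

\paragraph{Updates.}
The routine keeps a matching $\cQ$ of observed positions, with residuals $r_e=y-\hX_e$. The weight of $e$ is $r_e^2$, and $w=\sum_{e\in\cQ}r_e^2$. The \emph{score} is $J=w+h/\eta$. Call $e$ \emph{active} for $a$ if $\eta|r_e|\le a/200$. An update is
\begin{equation}\label{eq:update}
\begin{gathered}
\A^{(i)}\leftarrow\A^{(i)}+\eta r_e\tV^{(j)},\qquad
\B^{(j)}\leftarrow\B^{(j)}+\eta r_e\tU^{(i)}\qquad\text{for each }e=(i,j)\in\cQ,\\
\Y_a\leftarrow\Y_a+\frac\eta a\sum_{e=(i,j)\in\cQ\text{ active for }a}r_e(\e_i\e_j\trans+\e_j\e_i\trans)-\frac14(\I-\mPi_a).
\end{gathered}
\end{equation}
The first line is a linearized and rescaled SGD step. The second line learns the part of the error that the linearization misses. To \emph{checkpoint} means to set $(S^c,\bX^c)\leftarrow(S,\bX)$ and publish a best rank-$k$ approximation of $\bX$.

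\begin{algorithm}[ht]
\caption{$\Refine(\X,1,\rho)$}\label{alg:refine}
\begin{algorithmic}
\STATE Trim $\X$, initialize $S$, set $\cQ\leftarrow\emptyset$, sketch, and checkpoint
\FOR{each observation $(i,j,y)$}
\STATE $r\leftarrow y-\hX_{ij}$
\IF{$r^2$ exceeds the total weight of the members of $\cQ$ in row $i$ or column $j$}
\STATE replace those members by $(i,j)$, with residual $r$
\ENDIF
\IF{a block has ended and $J\ge\theta$}
\STATE apply~\eqref{eq:update}, set $\cQ\leftarrow\emptyset$, and sketch
\STATE \textbf{if} $\fnorm{\bX-\bX^c}>\rho$ \textbf{then} set $S\leftarrow(S+S^c)/2$, sketch, and checkpoint
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Halting.}
After initialization and after the work at each block end, the routine checks the following conditions. If one fails, it halts permanently and withholds any publication from that step.
\begin{itemize}
\item[(H1)] The scores of all updates so far sum to at most $256\lambda/\eta$, and there have been at most $m$ checkpoints.
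\item[(H2)] $\fnorm\A^2\le\lambda$, \ $\fnorm\B^2\le\lambda$, \ $\sum_aa^2\tr\hF_a\le2\lambda$, \ and $\fnorm{\bX-\X}\le5\lambda$.
\end{itemize}
In particular, the routine publishes at most $m$ matrices. As long as it has not halted, it has made at most $K=256\lambda/(\eta\theta)=O(\mu k\lambda^2/\rho^2)$ updates.

\begin{theorem}\label{thm:single}
There is an absolute constant $C_1$ such that $\Refine(\X,\Delta,\rho)$ has the following properties whenever $\xi\le\rho\Delta/(250d)$.
\begin{itemize}
\item[(a)] If $\fnorm{\X-\M}\le\Delta$ and all its sketches are accurate, it never halts.
\item[(b)] Let $\X$ be arbitrary, let $p\in(0,1/2)$, and condition on the past up to a stopping time that is a block end at which the routine is running. With probability at least $1-p$ the following holds. If all its sketches are accurate, and it is still running after a block end by which $C_1\mu dk\lambda^2\log(1/p)/\rho^2$ further uniform observations have arrived, then
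\[
\fnorm{\X-\M}\le6\lambda\Delta,\quad\text{and it has published some $\Z$ with }\fnorm{\Z-\M}\le5\rho\Delta .
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item The routine is a \emph{generator}. From a rough estimate it produces a short list that eventually contains a much better one. It does not know which member that is.
\item The routine is also a \emph{tester}. It never rejects an estimate of error at most $\Delta$, and it eventually rejects an estimate of error above $6\lambda\Delta$. Between these values the adversary may decide whether and when it halts.
\end{itemize}

\subsection{General Case}
The full algorithm runs $L=\lceil\log_2(4/\epsilon)\rceil$ levels simultaneously. Level $\ell\in\{0,\dots,L-1\}$ has radius $\Delta_\ell=2^{-\ell}\Delta_0$, input $\X_\ell$ and output $\X_{\ell+1}$. Each level keeps a \emph{base} $\X_\ell^{\rm base}$, one generator, and a list of \emph{candidates} ordered by age, each with its own tester. Every observation is passed to every running copy of \Refine. Let $\rho_0=1/(180\lambda)$.

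\begin{algorithm}[ht]
\caption{Online Matrix Completion under Injections}\label{alg:main}
\begin{algorithmic}
\STATE Set all $\X_\ell$ and $\X_\ell^{\rm base}$ to $0$, and start the generators $\Refine(0,3\Delta_\ell,\rho_0)$
\FOR{each block end, after all copies of \Refine{} have processed it}
\FOR{$\ell=0,\dots,L-1$}
\STATE Delete the candidates whose testers have halted
\IF{$\fnorm{\X_\ell-\X_\ell^{\rm base}}>2\Delta_\ell$}
\STATE (\emph{Reset}) Delete the candidates that did not come from the current generator, and their testers
\STATE $\X_\ell^{\rm base}\leftarrow\X_\ell$, and replace the generator by $\Refine(\X_\ell^{\rm base},3\Delta_\ell,\rho_0)$
\ENDIF
\STATE Make each $\Z$ just published by a generator of this level a candidate, with tester $\Refine(\Z,\Delta_\ell/(12\lambda),1)$
\STATE $\X_{\ell+1}\leftarrow$ the oldest candidate, if it exists and is within $\frac32\Delta_\ell$ of $\X_\ell$ in Frobenius norm; otherwise $\X_{\ell+1}\leftarrow\X_\ell$
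\ENDFOR
\STATE Report $\X_L$, in factored form, until the next block end
\ENDFOR
\end{algorithmic}
\end{algorithm}

Matrices published by testers are ignored. Let $\hat\M_t$ be the matrix being reported at time $t$. It has rank at most $k$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\M\in\R^{d_1\times d_2}$ satisfy Assumption~\ref{as:inc} and $\fnorm\M\le\Delta_0$. Let $\epsilon\in(0,1)$ and $N=C\mu dk\log^5d$. Against any adversary, with probability at least $1-L/d^{10}$, we have simultaneously for all $t\ge0$
\[
\fnorm{\hat\M_t-\M}\le\max\Big\{\,8\cdot2^{-n(t)/N}\Delta_0,\ \ \epsilon\Delta_0,\ \ C\sqrt{d_1d_2}\,\xi\log d\,\Big\}.
\]
On every stream, Algorithm~\ref{alg:main} uses $\tO(\mu dkL^2)$ memory and $\tO(\mu^3k^3L^3)$ amortized time per observation.
\end{theorem}

\noindent\textbf{Remarks}:
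\begin{itemize}
\item The length $t$ of the stream enters only through $n(t)$. The failure probability, the memory and the update time do not depend on it.
\item The time bound can be made worst case by buffering each block while the previous one is processed. This delays the estimate by $d$ more observations and changes only $C$.
\item A loose bound $\Delta_0$ costs only a logarithm, since it can be offset by a smaller $\epsilon$.
\end{itemize}

The theorem covers the feedback loop from the introduction, provided that every entry keeps some chance of being observed.

\begin{corollary}\label{cor:floor}
Suppose that the position at step $t$ is drawn from a distribution that depends arbitrarily on $\M$ and the past, and gives every position probability at least $\alpha_t/(d_1d_2)$. The numbers $\alpha_t\in[0,1]$ may depend on the past and are unknown to the algorithm. With probability at least $1-(L+1)/d^{10}$, the bound of Theorem~\ref{thm:main} holds for all $t$ with its first term replaced by $16\cdot2^{-(\alpha_1+\dots+\alpha_t)/(2N)}\Delta_0$.
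\end{corollary}

\section{Proof Sketch}\label{sec:sketch}
We begin with \Refine. Here and in Appendices~\ref{app:init} and~\ref{app:single} we normalize $\Delta=1$, assume $\xi\le\rho/(250d)$, and write $\delta=\fnorm{\X-\M}$.

The first lemma says that $\M$ has a small representation in the form used by the routine. It needs only a Frobenius bound on $\X-\M$. Consequently no incoherence has to be carried from one level to the next.

\begin{lemma}\label{lem:decomp}
For every $\delta$, we have $\norm{\M-\tX}_\infty\le18\sqrt\nu\,(\delta+1)$. If $\delta\le1$, then $\norm\tU^2,\norm\tV^2\le|\cA|$, and $\M=\cX(\A^*,\B^*,(\F_a^*))$ for some matrices with
\[
\fnorm{\A^*}^2,\ \fnorm{\B^*}^2\le5,\qquad0\preceq\F_a^*\preceq\I,\qquad\max_v(\F_a^*)_{vv}\le\nu,\qquad\sum_aa^2\tr\F_a^*\le310.
\]
\end{lemma}

With a single amplitude, the last sum could be of order $\sqrt k$ or more. Using several amplitudes keeps the sample complexity linear in $k$.

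For $\delta\le1$, let $\varphi(\Y)=\tr\log(\I+e^{\Y})$ and define the potential
\[
\Phi(S)=\tfrac12\fnorm{\A-\A^*}^2+\tfrac12\fnorm{\B-\B^*}^2+\sum_a\tfrac{a^2}2\big(\varphi(\Y_a)-\ip{\Y_a}{\F_a^*}\big).
\]
It is nonnegative, and its initial value $\Phi_0$ is at most $\lambda$. Every update lowers it, no matter who chose the matching.

\begin{lemma}\label{lem:descent}
Suppose that $\delta\le1$, that $\Phi(S)\le\Phi_0$, and that the current sketches are accurate. An update with score $J\ge\theta$ lowers $\Phi$ by at least $\eta J/128$.
\end{lemma}

This allows about $\mu k$ updates, during which the prediction may move back and forth many times. The averaging step turns any large movement into a large drop in potential, and so keeps the list of publications short. Write $\X^\circ(S)=\cX(\A,\B,(\F_a))$ for the prediction without sketching.

\begin{lemma}\label{lem:mid}
If $\delta\le1$, then for all states $S$ and $S'$,
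\[
\Phi\Big(\frac{S+S'}2\Big)\le\frac{\Phi(S)+\Phi(S')}2-\frac{\fnorm{\X^\circ(S)-\X^\circ(S')}^2}{24\lambda}.
\]
\end{lemma}

These lemmas give Theorem~\ref{thm:single}(a). The randomness of the stream is used only in the next one. A uniform entry has expected weight about $\fnorm{\hX-\M}^2/d^2$, while the members of $\cQ$ that it meets have expected weight $O(w/d)$. Thus $w$ drifts upward while it is small and the prediction is poor. Injections cannot undo this, because $w$ never decreases between updates.

\begin{lemma}\label{lem:drift}
Let $\delta$ be arbitrary. Suppose that the routine is running with accurate sketches, that $J<\theta$, and that $\fnorm{\hX-\M}\ge\rho$. If the next observation is uniform, it increases $w$ by at least a random amount $g$ with $0\le g\le8000\lambda^2\nu$ and conditional mean at least $\rho^2/(3d^2)$.
\end{lemma}

Condition (H1) allows a total weight of $O(\lambda^2\nu)$. A running routine can therefore predict poorly for only $\tO(\nu d^2/\rho^2)=\tO(\mu dk/\rho^2)$ uniform steps. This gives Theorem~\ref{thm:single}(b).

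It remains to compose the levels. The property that passes from one level to the next is that \emph{from some time on, the estimate is always accurate}. The estimate may keep changing, and the algorithm never learns that time. Suppose that the input of a level has this property. The slack in the reset rule then permits at most one further reset, and candidates survive one reset. So a very accurate candidate soon enters the list and stays forever. From then on, the oldest candidate is at least as old as that one. After one more stretch of uniform observations, all such candidates that remain have survived a full test. The delays of the levels therefore add up, although the numbers of resets may multiply.

\section{Conclusion}\label{sec:conc}
Online matrix completion does not need a uniformly random stream. It suffices that about $\mu dk$ uniformly random entries per bit of accuracy are hidden somewhere in it. The algorithm need not identify or count them, and its memory does not grow with the rest of the stream.

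We have not optimized constants or logarithms, and the algorithm is more involved than SGD. It would be interesting to get the same guarantee with $\tO(k)$ time per observation. Our adversary cannot see future uniform draws, and we do not know whether this restriction is needed. Finally, selecting large residuals prevents independent noise from averaging out. Attaining the statistical rate for such noise under injections is open.

\appendix

\section{Proof of Initialization}\label{app:init}

\subsection{Decomposition of the Error}
\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
\textbf{Trimming.} Let $\D_U=\mP\mU-\tU$ and $\D_V=\mQ\V-\tV$. The rows of $\mP\mU$ have norm at most $\sqrt\nu$, so those of $\D_U$ have norm at most $3\sqrt\nu$. Put $\delta_i=\norm{((\I-\mP)\mU\mS)^{(i)}}$. Since $(\I-\mP)\mU\mS=(\I-\mP)(\X-\M)\V$, we have $\sum_i\delta_i^2\le\delta^2$.

Fix a row $i$. On the coordinates kept by~\eqref{eq:trim}, $\D_U$ agrees with $(\mP-\I)\mU$, so these contribute at most $\delta_i^2$ to $\norm{(\D_U\mS)^{(i)}}^2$. Suppose that some band is removed, and let $s$ be the largest such band. On the bands that are at least $s$, the row $\mU^{(i)}$ has norm above $2\sqrt\nu$. Hence $((\I-\mP)\mU)^{(i)}$ has norm above $\sqrt\nu$ there, and
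\begin{equation}\label{eq:cut}
\delta_i^2\ge\nu s^2/4.
\end{equation}
On the removed coordinates, $\D_U$ agrees with $\mP\mU$ and $\sigma_l\le s$. They contribute at most $\nu s^2\le4\delta_i^2$. Summing over $i$, and arguing in the same way for $\V$, gives
\begin{equation}\label{eq:D}
\fnorm{\D_U\mS}^2\le5\delta^2,\qquad\fnorm{\D_V\mS}^2\le5\delta^2.
\end{equation}

\textbf{The identity.} Let $\mC=\mP(\M-\mU\mS\V\trans)\mQ$. The singular values removed from $\X$ have Euclidean norm at most $\sqrt k\,s_-/2\le1/2$. Hence $\fnorm\mC\le\delta+1/2$ and $\norm\mC_\infty\le\nu(\delta+1/2)$. Set $\A^*=\D_U\mS$ and $\B^*=\D_V\mS$. Expanding $\M=(\tU+\D_U)\mS(\tV+\D_V)\trans+\mC$ gives
\begin{equation}\label{eq:identity}
\M=\tX+\A^*\tV\trans+\tU\B^{*\top}+\D_U\mS\D_V\trans+\mC.
\end{equation}
By~\eqref{eq:D}, the row bounds and $\nu\le2$,
\[
\norm{\M-\tX}_\infty\le(2+2+3)\sqrt{5\nu}\,\delta+\nu(\delta+1/2)\le18\sqrt\nu\,(\delta+1).
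\]

\textbf{Splitting by amplitude.} Now let $\delta\le1$. Assign index $l$ to the group $\min(s(l),s_+)$. Since $\nu s_+^2\ge16$, inequality~\eqref{eq:cut} shows that nothing in group $s_+$ is trimmed. Within any other group, each row is kept whole or removed whole. So the columns of $\tU$ in any one group form a matrix of norm at most $1$, and those of $\D_U$ form a matrix of norm at most $2$. In particular $\norm\tU^2\le|\cA|$. The same holds for $\tV$ and $\D_V$.

Write the SVD of $\mC$ as $\sum_lc_l\mathbf u_l\mathbf v_l\trans$, with at most $k$ terms. Assign each term to the group given by the band of $c_l$, or to the group $s_-$ if that band is below $s_-$. As $c_l\le3/2$, no band exceeds $s_+$. For each group $s$, let
\[
\Z_s'=\sum_{l\text{ in group }s}\sigma_l\binom{\D_U\e_l}{\D_V\e_l}\binom{\D_U\e_l}{\D_V\e_l}^{\!\top},\qquad
\Z_s''=\sum_{l\text{ in group }s}c_l\binom{\mathbf u_l}{\mathbf v_l}\binom{\mathbf u_l}{\mathbf v_l}^{\!\top},
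\]
and set $\F_a^*=(\Z_s'+\Z_s'')/a$ for $a=10s$. These matrices are positive semidefinite, and~\eqref{eq:identity} becomes $\M=\cX(\A^*,\B^*,(\F_a^*))$.

The singular vectors of $\mC$ lie in the ranges of $\mP$ and $\mQ$. So $\Z_s''$ has diagonal at most $s\nu$ and norm at most $2s$. For $s<s_+$, the matrix $\Z_s'$ has diagonal at most $9s\nu$ and norm at most $8s$. For $s=s_+$, inequality~\eqref{eq:D} gives $\tr\Z_s'\le20/s_+\le\frac54s_+\nu$, which implies the same two bounds. Therefore $\F_a^*\preceq\I$ and $(\F_a^*)_{vv}\le\nu$.

Finally, $s\le2\sigma_l$ for each $l$ in group $s$, so $\sum_ss\tr\Z_s'\le20$ by~\eqref{eq:D}. Likewise $sc_l\le2c_l^2+s_-^2$, so $\sum_ss\tr\Z_s''\le4\fnorm\mC^2+2ks_-^2\le11$. Hence $\sum_aa^2\tr\F_a^*\le310$.
\end{proof}

\subsection{Computing a Sketch}
\begin{lemma}\label{lem:sketch}
Suppose that $\Y_a$ has at most $z\ge d$ nonzero entries and that $\norm{\Y_a}\le\beta$ for a known $\beta\ge1$. For $p\in(0,1)$, one can compute $\mH_a$ with $q=O(\gamma^{-2}\log(d/p))$ columns such that~\eqref{eq:acc} holds with probability at least $1-p$. This takes $O(z+dq+D)$ memory and $O(qzD+D^2)$ time, where $D=O(\beta\log(d\beta/\gamma))$.
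\end{lemma}
\begin{proof}
On the strip $|\mathrm{Im}\,y|\le1$ we have $\mathrm{Re}\,e^{-y}>0$, so $|\psi|\le1$ and $\mathrm{Re}\,\psi>0$. Thus $f=(\psi+d^{-2})^{1/2}$ is analytic and bounded by $\sqrt2$ there. On the real line, $f\ge1/d$.

If a function is analytic and bounded by $G$ in the Bernstein ellipse of parameter $\varrho>1$, then its Chebyshev interpolant of degree $D$ has error at most $4G\varrho^{-D}/(\varrho-1)$ on $[-1,1]$~\cite[Theorem 8.2]{Tref}. Apply this to $x\mapsto f(\beta x)$ with $\varrho=1+1/\beta$. We get a polynomial $\pi$ of the stated degree with $|\pi-f|\le\gamma f/12$ on $[-\beta,\beta]$. Hence
\[
-\tfrac\gamma4\F_a^+\preceq\pi(\Y_a)^2-\F_a^+\preceq\tfrac\gamma4\F_a^+ ,
\]
so $\pi(\Y_a)^2$ satisfies~\eqref{eq:acc} with $\gamma/4$ in place of $\gamma$.

Let $\mH_a=\pi(\Y_a)\mathbf\Gamma$, where $\mathbf\Gamma$ has $q$ columns and independent $N(0,1/q)$ entries. It is computed by the Chebyshev recurrence. By the Johnson--Lindenstrauss lemma, with probability at least $1-p$, multiplication by $\mathbf\Gamma$ changes the inner product of any two rows of $\pi(\Y_a)$ by at most $\gamma/2$ times the product of their norms. The total relative error is at most $\frac\gamma4+\frac\gamma2(1+\frac\gamma4)\le\gamma$.
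\end{proof}

\section{Proof for a Single Accuracy Level}\label{app:single}
We take $C_0$ large enough that $\lambda\ge\max(600,|\cA|)$ and that Lemma~\ref{lem:size} below holds. Define
\[
\cT=\sum_aa^2\tr\F_a^+,\qquad h^\circ=\sum_aa^2\sum_{v\text{ heavy for }a}(\F_a)_{vv}.
\]
Since $\gamma\le1/4$ and $d^{-2}\le\nu/4$, accurate sketches imply
\begin{equation}\label{eq:heavy}
(\F_a)_{vv}\ge6\nu\ \text{ for heavy }v,\qquad(\F_a^+)_{vv}\le11\nu\ \text{ for light }v,\qquad\tfrac12h\le h^\circ\le\tfrac43h.
\end{equation}

\subsection{Properties of the Potential}
The first lemma is the fermionic form of the Golden--Thompson inequality.

\begin{lemma}\label{lem:GT}
For symmetric $\Y$ and $\mG$, we have $\varphi(\Y+\mG)\le\varphi(\Y)+\ip{\psi(\Y)}{e^{\mG}-\I}$. If $\norm\mG\le1$, the last term is at most $\ip{\psi(\Y)}{\mG+\mG^2}$.
\end{lemma}
\begin{proof}
For any square matrix $\Z$, $\det(\I+\Z)=\sum_j\tr\wedge^j\Z$. Also $\wedge^je^{\Y}=\exp(\Y^{[j]})$, where $\Y^{[j]}$ is symmetric and linear in $\Y$. The Golden--Thompson inequality $\tr e^{\A+\B}\le\tr(e^{\A}e^{\B})$ for symmetric matrices~\cite[Section IX.3]{Bhatia}, applied in each exterior power, gives
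\[
\det(\I+e^{\Y+\mG})\le\det(\I+e^{\Y}e^{\mG})=\det(\I+e^{\Y})\,\det\big(\I+\psi(\Y)(e^{\mG}-\I)\big).
\]
The eigenvalues of $\psi(\Y)(e^{\mG}-\I)$ are real and exceed $-1$. Take logarithms and use $\log(1+x)\le x$. The second claim follows from $e^x\le1+x+x^2$ on $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $\delta\le1$. Then $\Phi\ge0$ and $\Phi_0\le\lambda$. Every state with $\Phi(S)\le\Phi_0$ satisfies $\fnorm\A^2,\fnorm\B^2,\cT\le\lambda$.
\end{lemma}
\begin{proof}
Let $\Phi_a(\Y)=\varphi(\Y)-\ip\Y{\F_a^*}$. The sum of the positive eigenvalues of $\Y$ is at most $\varphi(\Y)$, and it is at least $\ip\Y{\F_a^*}$ because $0\preceq\F_a^*\preceq\I$. So $\Phi_a\ge0$ and $\Phi\ge0$.

We have $\sum_aa^2=O(1/\nu)=O(d)$, so $\sum_aa^2(d_1+d_2)d^{-2}=O(1)$. By Lemma~\ref{lem:decomp}, $\Phi_0\le O(1)+310\log d$.

Lemma~\ref{lem:GT} with $\mG=-\I$ gives $0\le\Phi_a(\Y_a-\I)\le\Phi_a(\Y_a)-\frac12\tr\F_a+\tr\F_a^*$. Therefore $\cT\le4\Phi(S)+O(1)$. Also $\fnorm\A^2,\fnorm\B^2\le4\Phi(S)+10$. All these quantities are $O(\log d)$, with constants that do not depend on $C_0$.
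\end{proof}

\begin{lemma}\label{lem:close}
Let $\delta$ be arbitrary. If the current sketches are accurate and $\cT\le3\lambda$, then $\fnorm{\bX-\X^\circ}\le\rho/2000$. If also $J<\theta$, then $\fnorm{\hX-\bX}\le\rho/500$.
\end{lemma}
\begin{proof}
We have $[\F_a^+]=[\F_a]$, and~\eqref{eq:acc} gives $\fnorm{\hF_a-\F_a^+}\le\gamma\tr\F_a^+$. Every amplitude exceeds $5/\sqrt k$, so
\[
\sum_aa\fnorm{\hF_a-\F_a^+}\le\gamma\cT\sqrt k/5\le\rho/2000.
\]
This proves the first claim. Since $\F_a^2\preceq\F_a$, we have $\fnorm{\F_a-\mPi_a\F_a\mPi_a}^2\le2\sum_{v\text{ heavy}}(\F_a)_{vv}$. If $J<\theta$, then $h<\eta\theta$, and Cauchy--Schwarz gives
\[
\sum_aa\fnorm{\F_a-\mPi_a\F_a\mPi_a}\le\sqrt{2\lambda h^\circ}\le\sqrt{3\lambda\eta\theta}\le\rho/1000.
\]
Thus $\fnorm{\hX-\X^\circ}\le\rho/2000+\rho/1000$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
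Write the change in $\Y_a$ as $\mG_a=\mG_a'+\mG_a''$, where $\mG_a''=-\frac14(\I-\mPi_a)$. Because $\cQ$ is a matching, $(\mG_a')^2$ is diagonal and $\norm{\mG_a'}\le1/200$. For the same reason, each row of $\A$ and $\B$ changes at most once. For $e\in\cQ$ define
\[
x_e=\big((\A^*-\A)\tV\trans+\tU(\B^*-\B)\trans\big)_e+\sum_{a:\ e\text{ active}}a\,(\F_a^*-\F_a)_e .
\]
Expand the two squares in $\Phi$ and apply Lemma~\ref{lem:GT} to each $\Y_a$. The change in $\Phi$ is at most
\begin{equation}\label{eq:change}
-\eta\sum_{e\in\cQ}r_ex_e+4\nu\eta^2w+\sum_a\frac{a^2}2\ip{\mG_a''}{\F_a-\F_a^*}+\sum_a\frac{a^2}2\ip{\F_a}{\mG_a^2}.
\end{equation}

\textbf{Diagonal term.} For heavy $v$ we have $(\F_a^*)_{vv}\le\nu\le(\F_a)_{vv}/6$. So the third term of~\eqref{eq:change} is at most $-\frac5{48}h^\circ$.

\textbf{Second order term.} Since $\mG_a^2\preceq2(\mG_a')^2+2(\mG_a'')^2$, the fourth term is at most
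\[
\sum_a\ \sum_{e=(i,j)\text{ active for }a}\eta^2r_e^2\big((\F_a)_{ii}+(\F_a)_{jj}\big)+\frac{h^\circ}{16}
\ \le\ 22\lambda\nu\eta^2w+\Big(\frac1{200^2}+\frac1{16}\Big)h^\circ.
\]
Here we used~\eqref{eq:heavy} at light endpoints and $\eta|r_e|\le a/200$ at heavy endpoints.

\textbf{First order term.} Let $f_{a,e}=(\mPi_a\hF_a\mPi_a)_e$, and let $\zeta_e$ be the noise in the observation stored at $e$. By Lemma~\ref{lem:decomp} and the definition of $\hX$,
\[
x_e=r_e-\zeta_e-\sum_{a:\ e\text{ inactive}}a\big((\F_a^*)_e-f_{a,e}\big)+\sum_{a:\ e\text{ active}}a\big(f_{a,e}-(\F_a)_e\big).
\]
The term $r_e$ contributes $-\eta w$ to~\eqref{eq:change}. We bound the two sums in three cases.
\begin{itemize}
\item \emph{Inactive amplitudes.} Positive semidefiniteness gives $|(\F_a^*)_e|\le\nu$ and $|f_{a,e}|\le8\nu$. The inactive amplitudes are below $200\eta|r_e|$, so they sum to at most $400\eta|r_e|$. Their total contribution to~\eqref{eq:change} is at most $3600\nu\eta^2w$.
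\item \emph{Active, with a heavy endpoint.} Here $f_{a,e}=0$. By~\eqref{eq:heavy}, $|(\F_a)_e|\le\sqrt{(\F_a)_{ii}(\F_a)_{jj}}$ is at most twice the sum of $(\F_a)_{vv}$ over the heavy endpoints $v$ of $e$. Since $\eta|r_e|a\le a^2/200$ and $\cQ$ is a matching, the total contribution is at most $h^\circ/100$.
\item \emph{Active, with two light endpoints.} Here $|f_{a,e}-(\F_a)_e|\le\gamma\sqrt{11\nu(\F_a^+)_{ii}}$. Let $\chi_e$ be the sum of $a|f_{a,e}-(\F_a)_e|$ over these amplitudes. By Cauchy--Schwarz and Lemma~\ref{lem:size}, $\sum_e\chi_e^2\le11\lambda\nu\gamma^2\cT\le11\lambda^2\nu\gamma^2$.
\end{itemize}
The last case and the noise together contribute at most
\[
\eta\sum_e|r_e|(\xi+\chi_e)\le\frac{\eta w}4+\eta\big(2d\xi^2+22\lambda^2\nu\gamma^2\big)\le\frac{\eta w}4+\frac{\eta\theta}{128},
\]
by the choice of $\gamma$ and $\theta$ and the bound on $\xi$.

\textbf{Conclusion.} We have $\eta\nu(3604+22\lambda)\le\frac14$ and $\frac5{48}-\frac1{16}-\frac1{100}-\frac1{200^2}\ge\frac1{32}$. So~\eqref{eq:change} is at most
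\[
-\frac{\eta w}2-\frac{h^\circ}{32}+\frac{\eta\theta}{128}\le-\frac{\eta J}{64}+\frac{\eta\theta}{128}\le-\frac{\eta J}{128}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
The function $\varphi$ is convex, with gradient $\psi(\Y)$. This gradient is $\frac14$-Lipschitz in Frobenius norm. Indeed, if $(y_l,\mathbf u_l)$ and $(y'_{l'},\mathbf u'_{l'})$ are the eigenpairs of $\Y$ and $\Y'$, then
\[
\fnorm{\psi(\Y)-\psi(\Y')}^2=\sum_{l,l'}\big(\psi(y_l)-\psi(y'_{l'})\big)^2\ip{\mathbf u_l}{\mathbf u'_{l'}}^2\le\tfrac1{16}\fnorm{\Y-\Y'}^2.
\]
For a convex function with such a gradient, \cite[Theorem 2.1.5]{Nes} gives
\[
\varphi(\Y)\ge\varphi(\Y'')+\ip{\psi(\Y'')}{\Y-\Y''}+2\fnorm{\psi(\Y)-\psi(\Y'')}^2.
\]
Take $\Y''=(\Y+\Y')/2$, and average this inequality with the corresponding one for $\Y'$. We obtain
\[
\tfrac12\big(\varphi(\Y)+\varphi(\Y')\big)-\varphi(\Y'')\ge\tfrac12\fnorm{\psi(\Y)-\psi(\Y')}^2.
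\]
Let $\Xi=\fnorm{\A-\A'}^2+\fnorm{\B-\B'}^2+\sum_aa^2\fnorm{\F_a-\F_a'}^2$. Adding the quadratic parts of $\Phi$ shows that $\frac12(\Phi(S)+\Phi(S'))-\Phi(\frac{S+S'}2)\ge\Xi/8$. Since $\norm\tU^2,\norm\tV^2,|\cA|\le\lambda$, Cauchy--Schwarz gives $\fnorm{\X^\circ(S)-\X^\circ(S')}^2\le3\lambda\Xi$.
\end{proof}

\subsection{Growth of the Matching}
\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\E=\M-\hX$. Condition (H2) and accuracy give $\cT\le3\lambda$, so Lemma~\ref{lem:close} applies. With (H2) it yields $\delta\le\fnorm\E+5\lambda+1$. Also
\[
\norm{\hX-\tX}_\infty\le4\sqrt{\lambda\nu}+8\nu\sum_aa\le(4\sqrt\lambda+1280)\sqrt\nu .
\]
Together with the first claim of Lemma~\ref{lem:decomp}, this gives $\norm\E_\infty\le18\sqrt\nu\,(\fnorm\E+6\lambda)$. Let $\E'=\min(1,\lambda/\fnorm\E)\,\E$. Then $\fnorm{\E'}\ge\rho$ and $\norm{\E'}_\infty\le126\lambda\sqrt\nu$.

Let $e=(i,j)$ be the new position. Let $w_i$ and $w_j$ be the weights of the members of $\cQ$ in row $i$ and in column $j$, taken to be zero if there is none. The new residual satisfies $r^2\ge\E_e^2/2-\xi^2$, so $w$ increases by at least
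\[
g=\max\big\{0,\ (\E'_e)^2/2-\xi^2-w_i-w_j\big\}\le8000\lambda^2\nu.
\]
Since $e$ is uniform and $w<\theta$,
\[
\Ex g\ge\frac{\rho^2}{2d^2}-\xi^2-\frac w{d_1}-\frac w{d_2}\ge\frac{\rho^2}{d^2}\Big(\frac12-\frac1{250^2}-\frac4{100}\Big)\ge\frac{\rho^2}{3d^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}[Proof of part (a)]
By induction with Lemmas~\ref{lem:descent} and~\ref{lem:mid}, every state visited has $\Phi\le\Phi_0$. So Lemmas~\ref{lem:size} and~\ref{lem:close} apply throughout.

Let $J'$ be the sum of the scores of the updates since the last checkpoint. Lemma~\ref{lem:descent} gives $\Phi(S)\le\Phi(S^c)-\eta J'/128$. When the averaging step is triggered, Lemma~\ref{lem:close} gives $\fnorm{\X^\circ(S)-\X^\circ(S^c)}\ge0.999\rho$. By Lemma~\ref{lem:mid}, the new checkpoint then has potential at most
\[
\Phi(S^c)-\frac{\eta J'}{256}-\frac{\rho^2}{25\lambda}.
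\]
Summing over checkpoints, we have at all times
\[
\frac\eta{256}\,(\text{sum of all scores})+\frac{\rho^2}{25\lambda}\,(\text{number of checkpoints}-1)\le\Phi_0\le\lambda.
\]
This is (H1).

The first three conditions of (H2) follow from Lemma~\ref{lem:size} and accuracy. For the last one, use $\fnorm\F^2\le\tr\F$ for $0\preceq\F\preceq\I$, together with Cauchy--Schwarz. This gives $\fnorm{\X^\circ-\tX}\le3\lambda$ and $\fnorm{\M-\tX}\le(2\sqrt5+\sqrt{310})\sqrt\lambda\le23\sqrt\lambda$. Hence $\fnorm{\bX-\X}\le3\lambda+23\sqrt\lambda+2\le5\lambda$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $b=8000\lambda^2\nu$. Call a uniform step after the stopping time \emph{useful} if the hypotheses of Lemma~\ref{lem:drift} hold just before it. This is determined before the position is drawn. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
\[
\exp\Big(\sum_{\text{useful steps so far}}\Big(\frac{\rho^2}{6d^2b}-\frac gb\Big)\Big)
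\]
is a nonnegative supermartingale that starts at $1$. By the maximal inequality, with probability at least $1-p$ it never exceeds $1/p$. We work on this event and assume that all sketches are accurate.

Consider a block end after which the routine is still running. By (H1), the matchings used in updates have total weight at most $256\lambda/\eta=480b$. The current matching has weight below $\theta\le b$. So the amounts $g$ sum to at most $481b$, and the number of useful steps is at most
\[
\frac{6d^2b}{\rho^2}\Big(481+\log\frac1p\Big)=O\Big(\frac{\mu dk\lambda^2\log(1/p)}{\rho^2}\Big).
\]
The score does not decrease within a block. So a step that begins with $J\ge\theta$ lies in a block that ends with an update, and there are at most $dK=O(\mu dk\lambda^2/\rho^2)$ such steps.

If $C_1$ is large enough, some uniform step is of neither kind. Just before it, $J<\theta$ and $\fnorm{\hX-\M}<\rho$. At that moment (H2) gives $\cT\le3\lambda$, so $\fnorm{\bX-\M}\le1.01\rho$ by Lemma~\ref{lem:close}. By (H2) again, $\fnorm{\X-\M}\le5\lambda+1.01\le6\lambda$.

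The algorithm maintains $\fnorm{\bX-\bX^c}\le\rho$ between block ends, so $\fnorm{\bX^c-\M}\le2.01\rho$ at that moment. The matrix $\Z$ published at that checkpoint is at least as close to $\bX^c$ as $\M$ is. Therefore $\fnorm{\Z-\M}\le4.02\rho\le5\rho$.
\end{proof}

\section{Proof of the General Case}\label{app:general}

\paragraph{Reduction to nearly square matrices.}
Suppose that $d_1<d/2$; the case $d_2<d/2$ is symmetric. Let $c=\lfloor d/d_1\rfloor$, and let $\M'$ consist of $c$ copies of each row of $\M$. It has between $d/2$ and $d$ rows, its rank is at most $k$, and its two projections have diagonal at most $\nu$. Assign each observation to a uniformly random copy of its row. Uniform steps remain uniform. Run the algorithm on $\M'$ with the bound $\sqrt c\,\Delta_0$, and report the average of the copies of each row. This divides the Frobenius error by at least $\sqrt c$, and $d/\sqrt c\le\sqrt{2d_1d_2}$. So it suffices to prove Theorem~\ref{thm:main} for $d_1,d_2\ge d/2$, with noise term $O(d\xi\log d)$.

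From now on, $m=O(\lambda^4)$ and $K=O(\mu k\lambda^4)$ denote the values for $\rho=\rho_0$. They also bound the values for testers. The candidates of a level come from its two most recent generators, so each level runs at most $2m+1$ copies of \Refine{} at a time.

\paragraph{All sketches are accurate.}
Let $c_\ell$ be the number of times that $\X_\ell$ changes during the entire stream, so $c_0=0$. Each reset requires a change of the input since the previous reset, or since the start. Level $\ell$ therefore starts at most $1+c_\ell$ generators and creates at most $m(1+c_\ell)$ candidates. Its output changes only if its input changes or a candidate is created or deleted. Hence
\[
1+c_{\ell+1}\le(2m+1)(1+c_\ell).
\]
On every stream, at most $(2m+1)^{L+1}$ copies of \Refine{} are ever started, and each draws $O(\lambda K)$ sketches. The total number of sketches is thus $\exp(O(L\log d))$.

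Each sketch uses fresh randomness. We apply Lemma~\ref{lem:sketch} with $\log(1/p)$ a large multiple of $L\log d$, which gives $q=\tO(\mu kL)$ columns. Then the event $\mathfrak E_1$ that all sketches are accurate has probability at least $1-\frac12d^{-10}$.

\paragraph{Stretches of the stream.}
Now let $p=d^{-10}/(6(2m+1))$ and
\[
N_1=d+C_1\mu dk\lambda^2\log(1/p)/\rho_0^2=O(\mu dk\log^5d).
\]
Let $\tau_u$ be the first block end $t$ with $n(t)\ge uN_1$, or $\infty$ if there is none. These are stopping times that are used only in the analysis. If $\tau_{u+1}<\infty$, the stretch $(\tau_u,\tau_{u+1}]$ contains at least $N_1-d$ uniform steps.

Let $\ell_\xi$ be the smallest $\ell\ge0$ with $\Delta_\ell<15000\lambda d\xi$, or $\infty$ if $\xi=0$. On the levels $\ell<\ell_\xi$, all generators and testers satisfy the noise hypothesis of Theorem~\ref{thm:single}. For each $\ell<\min(L,\ell_\xi)$ and $u\in\{3\ell,3\ell+1,3\ell+2\}$, apply Theorem~\ref{thm:single}(b) at time $\tau_u$ to every copy of \Refine{} that is running on level $\ell$ after that block end. Let $\mathfrak E_2$ be the event that all these applications succeed. It fails with probability at most $3L(2m+1)p=\frac12Ld^{-10}$.

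\begin{lemma}\label{lem:level}
Assume $\mathfrak E_1\cap\mathfrak E_2$, and let $\ell\le\min(L,\ell_\xi)$. Then $\fnorm{\X_\ell-\M}\le\Delta_\ell$ at every block end $t\ge\tau_{3\ell}$.
\end{lemma}
\begin{proof}
For $\ell=0$ this holds because $\X_0=0$. Suppose that it holds for some $\ell<\min(L,\ell_\xi)$, and write $\Delta=\Delta_\ell$. We may assume that $\tau_{3\ell+3}<\infty$.

\textbf{There is at most one more reset.} After each block end from $\tau_{3\ell}$ on, the base is within $2\Delta$ of $\X_\ell$, and so within $3\Delta$ of $\M$. By Theorem~\ref{thm:single}(a), the generator started from such a base never halts. A reset after $\tau_{3\ell}$ puts the base within $\Delta$ of $\M$. The base is then within $2\Delta$ of every later input, so no further reset occurs.

\textbf{An accurate candidate appears and stays.} One of the stretches $(\tau_{3\ell},\tau_{3\ell+1}]$ and $(\tau_{3\ell+1},\tau_{3\ell+2}]$ contains no reset. On $\mathfrak E_2$, the generator that runs through this stretch has, by time $\tau_{3\ell+2}$, published a matrix $\Z^*$ with
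\[
\fnorm{\Z^*-\M}\le5\rho_0\cdot3\Delta=\frac{\Delta}{12\lambda}.
\]
By Theorem~\ref{thm:single}(a), the tester of $\Z^*$ never halts. The generator of $\Z^*$ is current after some block end at or after $\tau_{3\ell}$. Deleting $\Z^*$ would take two resets after that block end, which is impossible. So $\Z^*$ remains a candidate forever.

\textbf{The oldest candidate is accurate.} Consider a block end $t\ge\tau_{3\ell+3}$. The oldest candidate $\Z$ is at least as old as $\Z^*$. Its tester was therefore running after $\tau_{3\ell+2}$ and has survived the stretch $(\tau_{3\ell+2},\tau_{3\ell+3}]$. On $\mathfrak E_2$ this gives
\[
\fnorm{\Z-\M}\le6\lambda\cdot\frac\Delta{12\lambda}=\frac\Delta2.
\]
In particular $\fnorm{\Z-\X_\ell}\le\frac32\Delta$, so $\X_{\ell+1}=\Z$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Error.} The event $\mathfrak E_1\cap\mathfrak E_2$ has probability at least $1-L/d^{10}$. Choose $C$ large enough that $N\ge4N_1$. Fix $t$, and let $\ell=\min\{\lfloor n(t)/N\rfloor,L,\ell_\xi\}$. The last block end $t'\le t$ has $n(t')\ge\max(0,n(t)-d)\ge3\ell N_1$, so $t'\ge\tau_{3\ell}$. Lemma~\ref{lem:level} gives $\fnorm{\X_\ell-\M}\le\Delta_\ell$ at time $t'$. The algorithm enforces $\fnorm{\X_{j+1}-\X_j}\le\frac32\Delta_j$ on every level $j$. Hence
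\[
\fnorm{\hat\M_t-\M}\le\Delta_\ell+\sum_{j\ge\ell}\tfrac32\Delta_j=4\Delta_\ell\le\max\big\{8\cdot2^{-n(t)/N}\Delta_0,\ \epsilon\Delta_0,\ 60000\lambda d\xi\big\}.
\]

\textbf{Memory.} Each $\Y_a$ is supported on the diagonal and on at most $K+1$ matchings. The averaging step preserves this, since the checkpoint is an earlier state. So one copy of \Refine, including its checkpoint and sketches, stores $O(\lambda d(K+q))=\tO(\mu dkL)$ numbers. There are $\tO(L)$ copies at any time.

\textbf{Time.} For each observation, a copy evaluates one entry of $\hX$ in time $O(k+\lambda q)$ and updates its matching in time $O(1)$. Each update changes $\Y_a$ by at most $1$ in norm, and averaging does not increase the largest norm seen. So $\norm{\Y_a}\le2\log d+K+1$. By Lemma~\ref{lem:sketch}, sketching at a block end costs $\tO(q\cdot dK\cdot K)$. All Frobenius distances and rank-$k$ approximations involve factored matrices of width $O(k+\lambda q)$, and cost $\tO(dq^2)$. A block therefore costs $\tO(d\mu^3k^3L^2)$ per copy. Multiplying by the $\tO(L)$ copies and dividing by the $d$ observations in a block gives the claim.
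\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
The distribution at step $t$ is a mixture that gives weight $\alpha_t$ to the uniform distribution. An adversary as in Definition~\ref{def:model} can simulate it by declaring the step uniform with probability $\alpha_t$, and otherwise injecting a draw from the other component. Then $\exp(\frac12\sum_{s\le t}\alpha_s-n(t))$ is a supermartingale. So with probability at least $1-d^{-10}$, we have $n(t)\ge\frac12\sum_{s\le t}\alpha_s-10\log d$ for all $t$. Since $N\ge10\log d$, the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
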